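# Size Bounds, Martingales and the Identification of Random Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

An upper bound on program size makes every total recursive function identifiable in the limit. We ask what such a bound achieves when the data are random. Without help, not even the computable biased coins can be identified. We prove that one algorithm, given the bound and any $\varepsilon>0$, identifies every computable random source from a single sample with probability at least $1-\varepsilon$. No independence, stationarity or bound on running time is assumed, and the sample may lie in any complete computable metric space. The error cannot be removed cheaply. To reach probability one on the sources with programs shorter than $k$, a learner needs $k-O(1)$ bits of additional information, as many as the program itself contains.

## 1 Introduction

Two standard ways to strengthen an inductive inference machine [Go 67] are to give it a bound on the size of the target program and to let it fail with some probability. Freivalds, Karpinski and Smith [FKS 96] asked how the two interact, and compared randomized identification with martingales. For one shot learning of functions their answer was negative. A class that is learnable from a bound, and also learnable with probability above $1/2$, is learnable with neither concession.

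We ask the same question for identification in the limit when the randomness is in the data. This model is due to Vitányi and Chater [VC 17]. Here the two concessions complement each other. Neither suffices alone, and together they make every computable source identifiable.

We first fix the notation. Strings are finite sequences over $N=\{0,1,\ldots\}$. We write $x\sqsubseteq y$ if $x$ is a prefix of $y$. For $X:N\to N$, the string of its first $n$ values is $X{\restriction}n$. The set of functions extending $x$ is $[x]$, and $\mu(x)$ abbreviates $\mu([x])$.

Programs are binary strings, and $\varphi$ is an optimal Gödel numbering [Sch 74]. Thus, for every partial recursive $\psi$, a program for $\psi(w,\cdot)$ of length at most $|w|+O(1)$ can be computed from $w$. Optimality matters only for counting bits in Theorem 9.

**Definition 1.1** *A* source *is a computable probability measure $\mu$ on $N^N$. A* program for $\mu$ *is an $e$ such that, for all $x$ and $t$, $\varphi_e(x,t)$ is a rational within $2^{-t}$ of $\mu(x)$.*

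**Definition 1.2** *A* test *for $\mu$ is a uniformly effectively open sequence of sets $U_j$ with $\mu(U_j)\le 2^{-j}$. A point is (Martin-Löf)* random for $\mu$ *if it lies outside $\bigcap_jU_j$ for every test.*

**Definition 1.3** *An identification machine reads $X$, possibly with additional information, and outputs a sequence of programs. It* succeeds on $X$ *if this sequence converges to a program for a source for which $X$ is random. Its* success probability on $\mu$ *is taken over a sample $X$ drawn from $\mu$, and over its own coin tosses if it is randomized.*

By delaying outputs, we may assume that the $n$-th output is a total recursive function of the additional information, $X{\restriction}n$ and the first $n$ coin tosses.

This is the standard criterion of success [BFMS 18, BFS 18]. One sample cannot reveal what the source would have done on other branches. Along the sample, however, the hypotheses we construct predict with finite total squared error (Proposition 2.1).

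Two earlier theorems frame the problem.

**Theorem 1 (Freivalds, Wiehagen [FW 79])** *One machine identifies every total recursive function in the limit when given any upper bound on its minimal index.*

**Theorem 2 (Bienvenu, Figueira, Monin, Shen [BFMS 18])** *Let $\delta>0$. Without additional information, no deterministic machine succeeds with probability at least $\delta$ on every Bernoulli source with computable bias.*

The known positive results for all sources either abandon convergence [BFMS 18, BS 17] or use an oracle that decides totality in the limit [BS 17]. Other results restrict the sources to effectively listed families [VC 17] or to effectively compact families of mutually orthogonal measures [BM 12].

The proof of Theorem 1 does not carry over as it stands. It discards the programs that contradict the data and amalgamates the rest, which agree wherever they halt. Statistically acceptable programs, in contrast, may disagree at every step. They cannot be averaged either, since some of them do not halt. We show that it is nevertheless safe to take each forecast from whichever acceptable program answers first. The consequences are summarized below.

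| All sources identifiable? | No information | A bound $k$ | A bound $k$ and fewer than $k-O(1)$ arbitrary bits |
|---|---|---|---|
| With probability $1-\varepsilon$ | no (Theorem 2) | **yes** (Theorems 4, 5) | yes |
| With probability $1$ | no | no | **no** (Theorem 9) |

Figure 1. Error and additional information

The same method gives a computable predictor that keeps pace with the source (Theorem 6). It also characterizes identifiability, and extends the classical theorems on vacillation and teams to random data (Theorems 7 and 8).

## 2 Martingales and the splicing of forecasts

A *semimeasure* is a function $m$ from strings to $[0,1]$, effectively approximable from below, such that $m(x)\ge\sum_b m(xb)$. These are essentially the modified martingales of [FKS 96], without the conditions that refer to a target class.

There is a semimeasure $\mathbf M$ that dominates every semimeasure up to a constant factor [ZL 70]. It is positive everywhere. We say that $m$ *fits* $X$ if, for some $c$, we have $\mathbf M(X{\restriction}n)\le c\,m(X{\restriction}n)$ for all $n$.

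For every source $\mu$, summing over the minimal strings $x$ with $\mathbf M(x)>c\mu(x)$ gives

$$\mu\{X:\ \mathbf M(X{\restriction}n)>c\,\mu(X{\restriction}n)\text{ for some }n\}\le 1/c.\tag{1}$$

**Theorem 3 (Levin [Lev 73a])** *A source fits $X$ if and only if $X$ is random for it.*

The infinite alphabet makes no difference here. One direction follows from (1). The other uses the semimeasure $\sum_{j\ge1}\mu([x]\cap U_j)$ associated with a test.

We also use a standard fact about images. If $\Gamma$ is a total computable map, a program for the image measure $\Gamma\nu$ can be computed from a program for $\nu$. If $X$ is random for $\nu$, then $\Gamma(X)$ is random for $\Gamma\nu$, because the preimage of a test is a test.

**Definition 2.1** *A* forecast *is a probability distribution on $N$ with positive rational values which, from some point on, halve at each step. It is given by a finite table. A* forecasting system *$P$ is a partial recursive map from strings $x$ to forecasts $P(\cdot|x)$ whose domain is closed under prefixes.*

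Put $P(x)=\prod_{i<|x|}P(x_i\,|\,x{\restriction}i)$, with $P(x)=0$ if a factor is undefined. This is a semimeasure, and it is a source if $P$ is total. Any program can be read as a forecasting system, by restricting it to the strings on all of whose prefixes it returns forecasts.

The next proposition is one half of Vovk's criterion [Vov 87]. We include its proof because our systems may be partial.

**Proposition 2.1** *If a source $\mu$ and a forecasting system $P$ both fit $X$, then*
$$\sum_n\sum_b\Big(\sqrt{P(b|X{\restriction}n)}-\sqrt{\mu(b|X{\restriction}n)}\Big)^2<\infty .$$

**Proof.** Let $R$ equal 1 on the empty string. Where $P(\cdot|x)$ is defined and $\mu(x)>0$, put
$$a(x)=\sum_b\sqrt{P(b|x)\mu(b|x)},\qquad R(xb)=R(x)\,\frac{\sqrt{P(b|x)\mu(b|x)}}{a(x)}.$$
Elsewhere put $R(xb)=0$. Then $R$ is a semimeasure, so along $X$ we have $R=O(\mathbf M)=O(\sqrt{P\mu})$. Hence $\prod_n a(X{\restriction}n)>0$. The sum in question equals $2\sum_n(1-a(X{\restriction}n))$ and is therefore finite. □

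**Lemma 2.1** *From $e$ and $d\in N$ one can compute a program for a forecasting system $P_{e,d}$. If $e$ is a program for a source $\mu$, then:*

1. *$P_{e,d}$ is total;*
2. *with $\mu$-probability at least $1-2^{-d}$, we have $\mathbf M(X{\restriction}n)\le2^{d+2}P_{e,d}(X{\restriction}n)$ for all $n$;*
3. *$P_{e,d}$ fits every $X$ that $\mu$ fits.*

**Proof.** Let $\delta_n=2^{-n-d-4}$, so that $\sum_n\delta_n=2^{-d-3}$. For each $n$, search for a number $t$ and a finite set $F_n$ of strings of length $n+1$ such that the numbers $a_y=\varphi_e(y,t)$ satisfy
$$2^{-t}\le\delta_na_y\quad(y\in F_n),\qquad\sum_{y\in F_n}a_y\ge1-\delta_n.$$
Once the searches for $0,\ldots,n$ have ended, define the forecasts on strings $x$ of length $n$ as follows. Let $\pi(\cdot|x)$ be the distribution proportional to $a_{xb}$ on the $b$ with $xb\in F_n$, or the point mass at 0 if there is no such $b$. Put
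$$P_{e,d}(b|x)=(1-\delta_n)\pi(b|x)+\delta_n2^{-b-1}.$$

Suppose that $e$ is a program for $\mu$. Finitely many strings of length $n+1$ and positive measure carry more than $1-\delta_n/2$ of the mass. So every search ends, which proves 1.

For $y\in F_n$ we have $|\mu(y)-a_y|\le\delta_na_y$. Hence $F_n$ has measure at least $1-2\delta_n$, and
$$P_{e,d}(b|x)\ge(1-\delta_n)^3\mu(b|x)\qquad\text{whenever }xb\in F_n.\tag{2}$$
With probability at least $1-2^{-d-2}$, every $X{\restriction}(n+1)$ lies in $F_n$. Then (2) gives $P_{e,d}\ge\mu/2$ along $X$. Together with (1) for $c=2^{d+1}$, this proves 2.

The sets $\{X: X{\restriction}(n+1)\notin F_n\text{ for some }n\ge j\}$ form a test. Along a random $X$, therefore, (2) applies at all but finitely many steps. The remaining forecasts are positive, which proves 3. □

The following lemma is the main tool. For total systems on a binary alphabet it can also be deduced from Vovk's criterion. The direct argument below covers partial systems as well.

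**Lemma 2.2 (Splicing)** *Let $P_1,\ldots,P_r$ be forecasting systems. Let $\sigma$ be a partial recursive map from strings to $\{1,\ldots,r\}$, with prefix-closed domain, such that*
$$Q(\cdot|x)=P_{\sigma(x)}(\cdot|x)$$
*is defined whenever $\sigma(x)$ is. Suppose that $\sigma$ is defined on all prefixes of $X$, and that every system selected infinitely often along $X$ fits $X$. Then $Q$ fits $X$.*

**Proof.** Let $I$ be the set of indices selected infinitely often. Fix one of the corresponding systems and call it $P$. For $i\in I$, define a forecasting system $R_i$, on the strings where $\sigma$, $P$ and $P_i$ are all defined, by
$$R_i(\cdot|x)=\begin{cases}P(\cdot|x)&\text{if }\sigma(x)=i,\\ P_i(\cdot|x)&\text{otherwise.}\end{cases}$$
All these systems are defined along $X$, and
$$\frac{P_i(X{\restriction}n)}{R_i(X{\restriction}n)}=\prod_{\substack{t<n\\ \sigma(X{\restriction}t)=i}}\frac{P_i(X(t)\,|\,X{\restriction}t)}{P(X(t)\,|\,X{\restriction}t)}.$$
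The left side is bounded away from zero, because $P_i$ fits $X$ and $R_i=O(\mathbf M)$.

Multiply these identities over $i\in I$. The product of the right sides is $Q(X{\restriction}n)/P(X{\restriction}n)$, except for the finitely many positive factors at which an index outside $I$ is selected. So $Q/P$ is bounded away from zero along $X$. Since $P$ fits $X$, so does $Q$. □

**Definition 2.2** *A string $y$* refutes *a forecasting system $P$* at level $c$ *if $0<cP(y)<\mathbf M(y)$. For a finite set $S$ of programs for forecasting systems, $\mathrm{Am}(S)$ is the system that, on input $x$, runs the members of $S$ in parallel and returns the first forecast obtained.*

The refutations at rational levels form a recursively enumerable set. A refutation is *found by stage $n$* on $X$ if it is enumerated within $n$ steps and $y\sqsubseteq X{\restriction}n$.

**Lemma 2.3** *Suppose that $S$ has a total member, and that no prefix of $X$ refutes any member of $S$ at level $c$. Then $\mathrm{Am}(S)$ is a source that fits $X$.*

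**Proof.** The total member makes $\mathrm{Am}(S)$ total. A member that answers first on infinitely many prefixes of $X$ is defined on all of them. It is never refuted, so it fits $X$. Now apply Lemma 2.2. □

## 3 Identification from an upper bound

**Theorem 4** *There is a deterministic machine that, given $k$ and $d$, succeeds with probability at least $1-2^{-d}$ on every source with a program shorter than $k$. It makes fewer than $2^k$ mindchanges on every input.*

**Proof.** Start with the systems $P_{e,d}$ for $|e|<k$. Let $S_n$ consist of those for which no refutation at level $2^{d+2}$ is found by stage $n$. At stage $n$, output a program for the function $x\mapsto\mathrm{Am}(S_n)(x)$, chosen to depend only on $S_n$.

The sets $S_n$ decrease, so they reach a limit $S$ after fewer than $2^k$ changes. No prefix of $X$ refutes a member of $S$ at this level. Let $e$ be a program for the source with $|e|<k$. By Lemma 2.1, $P_{e,d}$ is total and belongs to $S$ with probability at least $1-2^{-d}$. In that event the machine succeeds, by Lemma 2.3. □

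Very little information is being supplied. Let $h$ be any nondecreasing unbounded recursive function. From the number $h(|e|)$ one can compute a bound $k>|e|$, so $h(|e|)$ bits about the source suffice. Freivalds and Zeugmann [FZ 11] measure additional information in this way for functions.

The theorem is not confined to discrete data. Let $\Omega$ be a complete metric space with a dense sequence $q_0,q_1,\ldots$ whose mutual distances are uniformly computable. Examples are the space of real-valued time series and the space of continuous paths.

A *presentation* of $\xi\in\Omega$ is a sequence of points $q_i$ whose $n$-th term is within $2^{-n}$ of $\xi$. A program for a probability measure $\mu$ on $\Omega$ computes $\int h\,d\mu$ from a program for any computable $h:\Omega\to[0,1]$; see [HR 09]. Randomness is defined as in Definition 1.2.

**Theorem 5** *For every such $\Omega$ there is a deterministic machine, given $k$ and $d$, with the following property. Let $\xi$ be drawn from a measure on $\Omega$ with a program shorter than $k$. With probability at least $1-2^{-d}$, the machine converges, on every presentation of $\xi$, to a program for a measure on $\Omega$ for which $\xi$ is random.*

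**Proof.** We assign to each point a random presentation. Put
$$g_{n,i}(\xi)=\max\{0,\min\{1,\,2-2^{n+1}\mathrm{dist}(\xi,q_i)\}\},\qquad h_{n,i}=g_{n,i}\prod_{j<i}(1-g_{n,j}).$$
For every $n$ and $\xi$ some $g_{n,i}(\xi)$ equals 1, so $\sum_ih_{n,i}(\xi)=1$. Thus
$$\kappa_\xi(x)=\prod_{n<|x|}h_{n,x_n}(\xi)$$
defines a probability measure on $N^N$, computable from any presentation of $\xi$. For $\kappa_\xi$-almost every $Z$ we have $\mathrm{dist}(\xi,q_{Z(n)})<2^{-n}$ for all $n$.

Next we define a decoding map $\Gamma:N^N\to\Omega$. Given $Z$, start at $q_{Z(0)}$. Move from $q_{Z(n)}$ to $q_{Z(n+1)}$ if a rational $2^{-n}$-approximation of their distance is below $2^{-n+2}$. Otherwise stay at $q_{Z(n)}$ forever. Let $\Gamma(Z)$ be the limit. Then $\Gamma$ is total and computable, and $\Gamma(Z)=\xi$ for $\kappa_\xi$-almost every $Z$.

From a program $e$ for $\mu$ we can compute a program $\hat e$ for the source $\hat\mu(x)=\int\kappa_\xi(x)\,d\mu(\xi)$. Apply this translation to every $e$ with $|e|<k$. Let $V_e$ be the effectively open set of those $Z$ that have a prefix refuting $P_{\hat e,d+k}$ at level $2^{d+k+2}$.

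The machine approximates $\kappa_\xi(V_e)$ from below and discards $e$ when it finds that $\kappa_\xi(V_e)>2^{-k}$. It outputs a program for $\Gamma\mathrm{Am}(S)$, where $S$ consists of the systems $P_{\hat e,d+k}$ not yet discarded. As before, $S$ stabilizes.

For the true program $e$, Lemma 2.1 gives
$$\int\kappa_\xi(V_e)\,d\mu(\xi)=\hat\mu(V_e)\le2^{-d-k}.$$
By Markov's inequality, $e$ is discarded with probability at most $2^{-d}$. Suppose that it is retained. Fewer than $2^k$ programs $e'$ are retained, so the union of their sets $V_{e'}$ has $\kappa_\xi$-measure less than 1. Choose $Z$ outside this union with $\Gamma(Z)=\xi$. By Lemma 2.3, the final $\mathrm{Am}(S)$ is a source for which $Z$ is random. Hence $\xi$ is random for its image under $\Gamma$. □

For $\Omega=\{0,1\}^N$ this is exactly the setting of Theorem 2, with binary hypotheses as well as binary data.

If a hypothesis need only halt along the actual sample, one shot is enough. Solomonoff's predictor [Sol 78] has finite total squared error on every source, but it is not computable. The next theorem gives a computable substitute, at the price of a size bound and a small chance of failure. It shares time among programs as in Levin's search [Lev 73b].

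**Theorem 6** *From a finite set $S$ of programs for forecasting systems and a rational $c>0$, one can compute a program for a forecasting system $F$ with the following property. Suppose that some $P\in S$ satisfies $\mathbf M\le cP$ along $X$. Then $F$ fits $X$. Moreover, if $P$ makes its first $n$ forecasts along $X$ in $T$ steps, then $F$ makes its own after simulating at most $|S|\,T+n$ steps.*

**Proof.** Each member of $S$ works through $X{\restriction}0,X{\restriction}1,\ldots$ in order, keeping its progress from round to round. In round $n$, the system $F$ performs one more step of the enumeration of refutations. It removes the members now known to be refuted at level $c$ by a prefix of $X{\restriction}n$. It then makes sweeps, giving each remaining member one step per sweep, until some member completes its forecast on $X{\restriction}n$. It returns the first such forecast.

The system $P$ is never removed and is defined along $X$, so every round ends. Every sweep in the first $n$ rounds advances $P$ toward its first $n$ forecasts, so there are at most $T$ such sweeps. A member selected infinitely often is defined along $X$ and never removed, so it fits $X$. Lemma 2.2 completes the proof. □

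Take $S=\{P_{e,d}:|e|<k\}$ and $c=2^{d+2}$, and let the source have a program shorter than $k$. By Lemma 2.1 and Proposition 2.1, with probability at least $1-2^{-d}$ the system $F$ halts at every step and has finite total squared error.

We now show that, for deterministic machines, finding a bound is the whole difficulty of identification.

**Definition 3.1** *A number $k$ is a* bound for $X$ *if some total forecasting system $P$ with a program shorter than $k$ satisfies $\mathbf M\le2^kP$ along $X$.*

Every number larger than a bound for $X$ is again a bound for $X$.

**Theorem 7** *For any $\mathcal X\subseteq N^N$, the following are equivalent.*

1. *Some deterministic machine succeeds on every $X\in\mathcal X$.*
2. *Some deterministic machine outputs only finitely many different programs on each $X\in\mathcal X$, and almost all of its outputs are programs for sources that fit $X$.*
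3. *Some deterministic machine outputs on each $X\in\mathcal X$ a bounded sequence of numbers that contains a bound for $X$.*

For functions, the equivalence of 1 and 2 is due to Barzdins and Podnieks [BP 73]; see also [CS 83]. The idea of tracking the refutation level of a hypothesis appears in [BS 17].

**Proof.** Clearly 1 implies 2.

Let $\beta(e,n)$ be the least $k$, larger than the length of the program for $P_{e,0}$, such that no refutation of $P_{e,0}$ at level $2^k$ is found by stage $n$. If $e$ is a program for a source that fits $X$, then by Lemma 2.1 the numbers $\beta(e,n)$ converge to a bound for $X$. If $e_0,e_1,\ldots$ are the outputs of a machine as in 2, the sequence $\beta(e_n,n)$ is therefore as required in 3.

Assume 3, and let $k_n$ be the largest number output by stage $n$. Let $S_n$ consist of the programs shorter than $k_n$, read as forecasting systems, for which no refutation at level $2^{k_n}$ is found by stage $n$. Output $\mathrm{Am}(S_n)$. The numbers $k_n$ converge to a bound for $X$. So the sets $S_n$ converge to a set to which Lemma 2.3 applies. This proves 1. □

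Taking for $\mathcal X$ the random samples of a class of sources characterizes the weakly $EX$-learnable classes of [BFS 18]. Pitt's theorem [Pit 89] also extends to random data. The step from probability to an upper bound adapts the proof of Theorem 13 of [FKS 96].

**Theorem 8** *Suppose that a randomized machine succeeds on each $X\in\mathcal X$ with probability greater than $1/(r+1)$ over its coin tosses. Then there are $r$ deterministic machines such that, on each $X\in\mathcal X$, at least one of them succeeds.*

**Proof.** Fix $X\in\mathcal X$, and let $e_0,e_1,\ldots$ be the random outputs. Put $B_n=\max_{t\le n}\beta(e_t,t)$ and $B=\sup_nB_n$. Whenever the machine succeeds, $B$ is finite and is a bound for $X$. So for some $j\in\{1,\ldots,r\}$,
$$\frac j{r+1}<\Pr[B<\infty]\le\frac{j+1}{r+1}.$$

At stage $n$, the $j$-th machine computes the least $k_n$ with $\Pr[B_n\le k_n]\ge j/(r+1)$. It uses $k_n$ as in the last part of the preceding proof.

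For the value of $j$ chosen above, the $k_n$ are nondecreasing and bounded. Their limit $k$ satisfies $\Pr[B\le k]\ge j/(r+1)$, and hence $\Pr[k<B<\infty]\le1/(r+1)$. Some successful run must therefore have $B\le k$. Thus $k$ is a bound for $X$, and the $j$-th machine succeeds. □

## 4 Interdependence of the two generalizations

Theorem 2 shows that Theorem 4 needs its bound. We now show that it also needs its probability of error, unless the learner is given essentially a whole program. The lemma below iterates a diagonal argument of the kind used for the non-union theorem [BB 75], defeating one more machine each time.

**Lemma 4.1** *Given randomized machines $L_1,\ldots,L_r$, one can uniformly compute programs for partial 0-1 valued functions $f_{j,x}$, where $0\le j\le r$ and $x$ is a binary string. For some $j$:*

1. *all the functions $f_{j,x}$ are total;*
2. *on one of them, every $L_a$ succeeds with probability at most $1/2$.*

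**Proof.** All strings in this proof are binary. Say that $y$ *catches $L_a$ after $x$* if there are $z,z'$ with $x\sqsubseteq z\sqsubseteq z'\sqsubseteq y$ such that, with probability greater than $1/2$, the output $e$ of $L_a$ on $z$ satisfies
$$\varphi_e(z',t)+2^{-t}<2^{-|x|}\quad\text{for some }t.\tag{3}$$
This relation is recursively enumerable. It persists when $y$ is extended or $x$ is shortened.

To compute $f_{j,x}$, put $x_0=x$. At stage $i$, search for a proper extension $x_{i+1}$ of $x_i$ that catches at least $j$ of the machines after $x_i$. Let $f_{j,x}$ be the union of the $x_i$.

Let $j$ be the largest number such that every string $x$ has a proper extension catching at least $j$ machines after $x$. Then $0\le j\le r$, and 1 holds.

We claim that a machine caught at infinitely many stages of the construction of $f=f_{j,x}$ succeeds on $f$ with probability at most $1/2$. Indeed, with probability at least $1/2$, infinitely many of the corresponding events (3) occur. Suppose that such a run converges to a program for a source $\nu$. Then $\nu(f{\restriction}n)\to0$. But $f$ is recursive, so $\mathbf M(f{\restriction}n)$ is bounded away from zero. Hence $\nu$ does not fit $f$, and the claim follows.

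Suppose that 2 fails, and take any $x$. Some set $J$ of $j$ machines is caught at infinitely many stages of the construction of $f_{j,x}$. Let $i$ be one of these stages. Some machine $L_a$ succeeds on $f_{j,x}$ with probability greater than $1/2$, and by the claim $L_a\notin J$.

Choose a prefix $z\sqsupseteq x_{i+1}$ of $f_{j,x}$ so long that, with probability greater than $1/2$, the output of $L_a$ on $z$ is a program for a source. Only finitely many sources $\nu_1,\ldots,\nu_u$ arise in this way. Among the extensions of $z$ by $s$ bits there is a $z'$ with $\sum_l\nu_l(z')\le u2^{-s}$. For large $s$ this is less than $2^{-|x|}$. Then $z'$ catches $L_a$ and every member of $J$ after $x$. Since $x$ was arbitrary, this contradicts the maximality of $j$. □

**Theorem 9** *For every randomized machine $L$ there is a constant $c$ such that, for every $k>c$, some source $\mu$ with a program shorter than $k$ has the following property. Whichever binary string $\alpha$ of length less than $k-c$ is supplied together with $k$, the machine $L$ fails on $\mu$ with positive probability.*

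*The source may be chosen to draw a bias once, from a computable distribution, and then toss a coin with that bias independently forever.*

**Proof.** For a 0-1 valued function $f$, put $\theta(f)=\sum_n2f(n)3^{-n-1}$. Let $b_f$ be the Bernoulli measure with bias $\theta(f)$.

We first define a total computable map $\Gamma$ that usually recovers $f$ from a sample $Y$ of $b_f$. The possible values of $f{\restriction}(n+1)$ confine $\theta(f)$ to $2^{n+1}$ intervals, separated by gaps of at least $3^{-n-1}$. Take the frequency of ones among the first $9^{n+1}2^{n+3}$ values of $Y$, and choose an interval nearest to it. Let $\Gamma(Y)(n)$ be the corresponding value of $f(n)$. By Chebyshev's inequality this is wrong with probability at most $2^{-n-3}$. Hence $\Gamma(Y)=f$ with probability at least $3/4$.

Fix $c$ and $k>c$ for the moment. For each $\alpha$ with $|\alpha|<k-c$, define a randomized machine $L_\alpha$. On input $f$, it uses its coins to generate a sample $Y$ of $b_f$ and runs $L$ on $Y$ with information $(k,\alpha)$. To each output it applies the translation that turns programs for $\nu$ into programs for $\Gamma\nu$. If $L$ with this information succeeds with probability one on $b_f$, then $L_\alpha$ succeeds on $f$ with probability at least $3/4$.

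Apply Lemma 4.1 to these $r=2^{k-c}-1$ machines. For the resulting $j$, put
$$\mu=\sum_{x\in\{0,1\}^*}2^{-2|x|-1}\,b_{f_{j,x}}.$$
This is a source of the stated form, computable uniformly from $k$, $c$ and $j$. On one of the functions $f=f_{j,x}$, every $L_\alpha$ succeeds with probability at most $1/2$. So for every $\alpha$, the machine $L$ fails with positive probability on $b_f$. Since $b_f$ has positive weight in $\mu$, it also fails with positive probability on $\mu$.

It remains to choose $c$. Let $c=2u$, and write $j$ as a string $w$ of exactly $k-c$ bits. The string $1^u0w$ determines $c$, $k$ and $j$. By optimality of the numbering, $\mu$ has a program of length at most $k-u+1+c_0$, where $c_0$ depends only on $L$. For $u=c_0+2$ this is less than $k$. □

The theorem is optimal up to the constant, since a machine that is given the program of the source can simply output it. The proof also applies to behaviorally correct identification, where almost all outputs need only be programs for one and the same source that fits the sample.
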